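# Hamiltonian Dynamics Learning: Optimal Exponents in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the cost of learning, to diamond error $\epsilon$, the time-$T$ evolution of an unknown, possibly time-dependent, local Hamiltonian on a $D$-dimensional lattice of $n$ qubits. Up to a factor $O(\log n)$, the query complexity is $(n/\epsilon)e^{\Theta(M)}$ for an explicit volume $M$. For fixed $T$ and inverse-polynomial $\epsilon$, this is $(n/\epsilon)^{1+o(1)}$ in one dimension. For $D\ge2$ it is $(n/\epsilon)^{1+\Theta(1/\log(1/T))}$ at short times and $(n/\epsilon)^{\Theta(T^{D-1})}$ at long times. The exponent in the previous bound was at least 2 and grew exponentially with $T$. Our algorithm uses only forward queries, and its running time is polynomial in $n$ and the query bound. The lower bound allows inverse queries and holds for products of a constant number of time-independent evolutions. Consequently, polynomial-time learning reaches logarithmic time in one dimension, but no unbounded time in higher dimensions.

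---

Tomography of a general $n$-qubit unitary takes $\Theta(4^n/\epsilon)$ queries [1], so a large device can be characterized only by using its structure. Huang et al. [2] showed that constant-depth circuits can be learned from $O(n^2\log n/\epsilon^2)$ randomized measurements. On a $D$-dimensional lattice, their algorithm remains polynomial up to depth $\log^{1/D}n$. It relies on exact light cones. Continuous-time evolution has only approximate light cones, and their tails matter at the required accuracy of $\epsilon/n$ per site.

Wu, Zhang, Wang and Yuan [3] extended this approach to products of $K=O(1)$ local Hamiltonian evolutions, each of duration at most $t$. Their main theorem gives a sample complexity $(n/\epsilon)^a$, where $a$ always exceeds 2 and is exponential in $Kt$ beyond a small threshold time. They asked whether the dependence on $n$ and $\epsilon$ can be improved, and whether logarithmic times can be reached. Both are parts of one question: *what is the true cost of learning lattice dynamics, as a function of size, accuracy and time?*

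Here we answer it up to a constant factor in the excess over the Heisenberg exponent 1. We give a faster algorithm and a matching lower bound. The table shows the result for fixed $T=\Theta(Kt)$, inverse-polynomial $\epsilon$ and large $n$.

| Regime | Ref. [3], upper bound for fixed $K$ | This work, upper and lower bound |
|---|---|---|
| $D=1$ | as in the rows below | $(n/\epsilon)^{1+\Theta(1/\log\log n)}$ |
| $D\ge2$, $T\ll1$ | $(n/\epsilon)^{2+O(1/\log(1/T))}$ | $(n/\epsilon)^{1+\Theta(1/\log(1/T))}$ |
| $D\ge2$, $T\ge1$ | $(n/\epsilon)^{\exp O(T)}$ | $(n/\epsilon)^{1+\Theta(T^{D-1})}$ |

**Hamiltonian dynamics learning** — The qubits occupy a cube of side $n^{1/D}$ in $\mathbb Z^D$, with the $\ell_\infty$ distance. Fix an integer range $r\ge1$, and let $B_x$ be the ball of radius $r$ around site $x$. We consider
$$H(t)=\sum_x h_x(t),\qquad {\rm supp}\,h_x(t)\subseteq B_x,\qquad \|h_x(t)\|\le1, \tag{1}$$
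with Hermitian, piecewise continuous terms. Let $\mathsf{Dyn}(T)$ be the set of unitaries generated by such Hamiltonians over $[0,T]$. Implicit constants depend only on $D$ and $r$.

This class contains the products $\prod_{k=1}^K e^{-iH^{(k)}t_k}$ of Ref. [3]. If their interaction graphs have degree $\mathfrak d$, assign each term to one of its sites and rescale time. This gives $T=(\mathfrak d+1)\sum_k|t_k|$, with no restriction on $K$.

**Problem 1.** Given the lattice, $r$, $T$ and black-box access to $U\in\mathsf{Dyn}(T)$, output a description of a channel $\mathcal V$ such that $\|\mathcal V-U(\cdot)U^\dagger\|_\diamond\le\epsilon$ with probability at least $1-\delta$.

Throughout, $\epsilon,\delta\le1/3$ and $L=\ln(n/\epsilon)$. Define
$$M=\min\{n,M_0\},\qquad M_0=(1+T)^{D-1}\Big(1+T+\frac Lw\Big),\qquad 
w=\begin{cases}\ln(e+L/T),&D=1,\\ \ln(e+1/T),&D\ge2.\end{cases} \tag{2}$$

**Quantum Learning Algorithm** — Attach an ancilla $a_i$ to each site $i$. Let $S_i$ swap $i$ with $a_i$, and put $S=\prod_iS_i$ and $A_{i,P}=U^\dagger P_iU$. We start from the identity of Refs. [2, 4],
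$$U\otimes U^\dagger=S\prod_i\Sigma_i,\qquad \Sigma_i=U^\dagger S_iU=\frac12\sum_{P\in\{I,X,Y,Z\}}A_{i,P}\otimes P_{a_i}. \tag{3}$$
It reduces Problem 1 to learning each $A_{i,P}$ in operator norm, to accuracy comparable with
$$\eta_*=\epsilon/(100n).$$
Only $e^{O(M)}$ Pauli coefficients of each operator are needed. Write $\overline{\rm Tr}$ for the normalized trace.

**Lemma 1.** For each site $i$, one can list in time $e^{O(M)}$ a set $\mathcal D_i$ of at most $s=e^{O(M)}$ Pauli strings, each of weight $O(M)$ and supported within distance $O(M)$ of $i$, such that for every $U\in\mathsf{Dyn}(T)$ and every $P$,
$$\Big\|A_{i,P}-\sum_{Q\in\mathcal D_i}\overline{\rm Tr}(QA_{i,P})\,Q\Big\|\le\eta_* .$$

An *$\eta$-estimate* is a family of Hermitian operators $\tilde A_{i,P}\in{\rm span}\,\mathcal D_i$ with $\|\tilde A_{i,P}-A_{i,P}\|\le\eta$ and $\tilde A_{i,I}=I$. It defines
$$\tilde\Sigma_i=\frac12\sum_P\tilde A_{i,P}\otimes P_{a_i},\qquad G_i=e^{\frac{i\pi}2(\tilde\Sigma_i-I)}. \tag{4}$$
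This exponential is the rounding to a unitary used in Ref. [3].

Measuring the coefficients directly costs a factor $\eta_*^{-2}$. To reduce it, we use $a_i$ as a one-qubit memory. We prepare the lattice in a known state, apply $G_i$, query $U$, swap site $i$ into $a_i$, and discard the lattice. If $G_i=\Sigma_i$, the memory is unchanged. Otherwise it undergoes a channel within $O(\eta)$ of the identity, whose deviation is linear in the lattice state and can be amplified by repetition. The lattice is reset after every query, so the light cone does not grow, and distant sites can be treated simultaneously.

> **Algorithm 1.**
> 1. List the sets $\mathcal D_i$. Put $\eta=\max\{c_0/s,\,8\eta_*\}$, where $c_0$ is a small constant.
> 2. Obtain an $\eta$-estimate from random product inputs and random Pauli measurements (Appendix D).
> 3. While $\eta>8\eta_*$, run the memory experiment to obtain an $\eta/2$-estimate (Appendix E), and halve $\eta$.
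> 4. Output a circuit for $S\prod_iG_i$, with the ancillas initialized arbitrarily and discarded at the end.

**Theoretical Guarantee** — The first theorem replaces Theorem 1 of Ref. [3].

**Theorem 1.** For every $T>0$, Problem 1 can be solved with
$$N=\frac n\epsilon\,e^{O(M)}\log\frac n\delta$$
queries to $U$, with no inverse or controlled queries. If only random product inputs and single-qubit Pauli measurements are allowed, as in Ref. [3], then $N=(n/\epsilon)^2e^{O(M)}\log(n/\delta)$ samples suffice. In both cases the running time is $nNe^{O(M)}{\rm polylog}(n/(\epsilon\delta))$, and the output is a circuit with $ne^{O(M)}{\rm polylog}(n/\epsilon)$ gates.

The proof occupies Appendices C–F. Both the prefactor $n/\epsilon$ and the volume $M$ are necessary.

**Theorem 2.** Let $r\ge4$. There are constants $c,\epsilon_0>0$, depending only on $D$, such that for $\epsilon\le\epsilon_0$ and $T\ge20\epsilon/n$, every algorithm solving Problem 1 with $\delta=1/3$ makes at least
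$$c\,\frac n\epsilon\,e^{cM}$$
queries. This holds with arbitrary ancillas and controlled access to $U$ and $U^\dagger$. It holds even if $U$ is promised to be a product of $K=8D+12$ time-independent evolutions, each of duration $T/K$.

The proof, in Appendix G, hides a search problem in the tail of the light cone. We build a *lock*: an evolution that is exactly the identity unless $\Omega(M)$ qubits hold a secret string. A signal travels down a tree and back, and it can return to the root only if every bit is correct. This must hold for every state of the working qubits, because the learner controls them too. The tree is chosen so that the round trip keeps an amplitude of at least about $\epsilon/n$.

**Applications** — In Corollaries 1 and 2, take $r\ge4$, $n^{-O(1)}\le\epsilon\le\epsilon_0$ and $n\to\infty$. Both follow by substituting Eq. (2) into the two theorems.

*Optimal exponents.* For fixed $T$, Eq. (2) gives the table above.

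**Corollary 1.** For fixed $T>0$, the query complexity of Problem 1 is $(n/\epsilon)\exp\Theta(L/\log L)$ when $D=1$. When $D\ge2$, it is $(n/\epsilon)^{1+\Theta(\chi)}$ with $\chi=(1+T)^{D-1}/\ln(e+1/T)$.

*Longer evolutions.* Polynomial cost is equivalent to $M=O(\log n)$.

**Corollary 2.** For $D=1$, Problem 1 is solvable in polynomial time if $T=O(\log n)$, and otherwise is not solvable with polynomially many queries. For $D\ge2$, the same statement holds with the threshold $T=O(1)$.

Thus two-dimensional circuits of depth $\sqrt{\log n}$ are efficiently learnable [2], whereas two-dimensional Hamiltonian dynamics of duration $\log\log\log n$ is not.

*Verification.* The factor $e^{\Omega(M)}$ is needed even to check that a device is idle.

**Corollary 3.** Under the hypotheses of Theorem 2, deciding whether $U\in\mathsf{Dyn}(T)$ is the identity or is $\epsilon$-far from it in diamond norm takes $\Omega(e^{cM}/\epsilon)$ queries.

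*The role of geometry.* The bound of Ref. [3] uses only the locality and degree of the interactions. Any such bound must have an exponent that is exponential in $K$.

**Proposition 1.** Fix an integer $d\ge0$ and $\epsilon\le1/20$. Learning products of $K=8d+12$ evolutions, each of duration at most $\pi/2$, under 9-local Hamiltonians on a known interaction graph of degree $O(1)$, takes $n^{\Omega(2^d)}$ queries for large $n$.

**Discussion and Outlook** — Theorems 1 and 2 answer the questions of Ref. [3] about scaling and logarithmic time. They leave open the constant multiplying $M$ and a factor $\log n$. The lower bound uses several evolutions, multi-qubit terms and worst-case inputs. It does not exclude faster algorithms for a single time-independent Hamiltonian or for average-case error. We also do not know whether $(n/\epsilon)^2$ is the best prefactor for product-state experiments.

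---

# Supplementary Information

## Appendix A: Comparison to related works

**1. Hamiltonian learning.** Heisenberg-limited algorithms such as Refs. [5, 6] concern one time-independent Hamiltonian whose evolution time the learner chooses. Ref. [7] recovers a Hamiltonian up to scale from a single long evolution, with high probability over a random Hamiltonian and a random time. Problem 1 is a worst-case problem about one fixed unitary, which need not determine its generator.

**2. Circuit and dynamics learning.** Equation (3) and the estimator of Appendix D come from Ref. [2], and Ref. [3] applied them to dynamics. We use none of the locality estimates of Ref. [3]. Grewal and Liang [8] learn unitaries whose evolved Pauli generators are $s$-sparse, using ${\rm poly}(s,n)/\epsilon^2$ queries to $U$ and $U^\dagger$. Our memory experiment combines two known ideas: local inversion [2], and repeated amplification of the residual error [1].

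**3. Locality bounds.** McDonough, Yin, Lucas and Zhang [9] proved that operator tails decay exponentially in their volume. They deduced a classical simulation cost of $\exp O((1+T)^{D-1}(T+\log\frac1\epsilon))$ and described a protocol that likely saturates their bound. For $T\ge1$ and $D\ge2$, Lemma 1 is a form of their result, and the upper bound in that regime comes from combining it with Ref. [2]. We include a short proof because we need orthogonal Pauli truncation and the small-$T$ dependence.

**4. Lower bounds.** Ref. [2] proves hardness for logarithmic-depth all-to-all circuits by implementing a Grover oracle. Our oracle has a small angle and extends beyond the light cone. Lattice trees with many growth orders are due to Bouch [10], the chain couplings to Christandl et al. [11], and the hybrid argument to Bennett et al. [12]. To our knowledge, the lock, the forward-only $n/\epsilon$ prefactor for Hamiltonian dynamics, and the matching bounds are new.

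## Appendix B: Preliminaries

The symbols $c,C$ denote positive constants that may change from line to line. We write ${\rm ad}_O=[O,\cdot\,]$, and we use four standard facts.

**Fact 1** [13]. Let $H$ be a real combination of $s$ Pauli strings of weight at most $m$, with coefficients $O(1)$. Then $e^{iH}$ can be implemented to diamond error $\xi$ by an efficiently computable circuit with ${\rm poly}(s,m,\log(1/\xi))$ gates, using ancillas.

**Fact 2** (Jordan's lemma). Two orthogonal projectors $\Pi,\Pi'$ are simultaneously block diagonal with blocks of dimension at most two. In particular, $\|[\Pi,\Pi']\|\ge\sigma\sqrt{1-\sigma^2}$, where $\sigma=\|\Pi\Pi'\|$.

**Fact 3** (hook formula; see Lemma 6.2 of Ref. [10]). A rooted tree with $m$ nodes has $m!/\prod_vd_v$ orderings in which parents precede children. Here $d_v$ counts the descendants of $v$, including $v$.

**Fact 4** (two-constants theorem [14], for a slit disk). There is an absolute constant $\omega\in(0,1)$ such that, for every entire function $F$ and every $\tau>0$,
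$$|F(0)|\le\Big(\max_{[\tau/2,\tau]}|F|\Big)^{\omega}\Big(\max_{|z|\le2\tau}|F|\Big)^{1-\omega}.$$
The constant $\omega$ is the harmonic measure of the slit seen from $0$, which is scale invariant.

## Appendix C: Approximating the local evolution

### 1. Sensitivity to distant blocks

Partition the lattice into cubic blocks of side $\ell$, truncated at the boundary. For $z\in[0,1]^{\rm blocks}$, let $H_z=\sum_bz_b\sum_{y\in b}h_y$. Define $A_z(t)$ by
$$A_z(0)=P_i,\qquad \partial_tA_z(t)=i[H_z(T-t),A_z(t)].$$
Then $\|A_z(t)\|=1$ and $A_{\mathbf 1}(T)=A_{i,P}$. Put $\Delta=(4r+1)^D$ and $\Gamma=2\Delta$.

**Lemma 2.** Let $u\ge1$ be an integer. Let $J$ be a set of blocks at distance greater than $4ru$ from each other and from $i$. Then
$$\Big\|\prod_{b\in J}\frac{\partial}{\partial z_b}A_z(T)\Big\|\le\Big(2\ell^D\frac{(\Gamma T)^u}{u!}\Big)^{|J|}.$$

*Proof.* Give each $b\in J$ a *probe* $\Theta_b$ and a function $\phi_b$, of one of two kinds.

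- A derivative probe has level $u$. It is $\Theta_b=\partial/\partial z_b$, and $\phi_b(t)=2\ell^D(\Gamma t)^u/u!$.
- A commutator probe has a level $j\in\{0,\dots,u-1\}$. It is $\Theta_b={\rm ad}_{O_b}$ for a fixed operator $O_b$ of norm at most 1, supported in $B_{x_b}$ with ${\rm dist}(x_b,b)\le2r(u-1-j)$. Here $\phi_b(t)=2(\Gamma t)^j/j!$.

The centers $x_b$ are more than $4r$ apart. Hence the probes commute, and no Hamiltonian term overlaps two of the $O_b$. We prove that $F=\prod_b\Theta_bA_z$ satisfies $\|F(t)\|\le\prod_b\phi_b(t)$, by induction on $\sum_b(1+\text{level of }\Theta_b)$.

The empty case is clear. A probe of level 0 can be removed at the cost of a factor $2=\phi_b$. So suppose all levels are positive. Then $F(0)=0$, since $P_i$ is independent of $z$ and commutes with every $O_b$.

Let $H'$ be the part of $H_z(T-t)$ formed by terms centered at distance greater than $2r$ from every $x_b$. It commutes with all the $O_b$. The product rule gives
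$$\partial_tF=i[H',F]+i\sum_{b\ {\rm derivative}}\ \sum_{y\in b}F_{b\to y}+i\sum_{b\ {\rm commutator}}\ \sum_{|y-x_b|\le2r}z_{b(y)}\,[O_b,F_{b\to y}].$$
Here $b(y)$ is the block containing $y$, and $F_{b\to y}$ is $F$ with $\Theta_b$ replaced by ${\rm ad}_{h_y(T-t)}$. At each fixed $t$, this is an admissible probe one level lower.

The inner sums have at most $\ell^D$ and $\Delta$ terms, respectively. By induction, the terms belonging to $b$ therefore have total norm at most $\phi_b'\prod_{b'\ne b}\phi_{b'}$. The flow generated by $H'$ preserves norms, so
$$\|F(t)\|\le\int_0^t\sum_b\phi_b'\prod_{b'\ne b}\phi_{b'}=\prod_b\phi_b(t).\qquad\square$$

The case of one block gives the usual Lieb–Robinson truncation.

**Lemma 3.** For $\lambda\ge1$, the operator $A_{i,P}$ is within $e^{-\lambda}$ of an operator supported within distance $O(1+T+\lambda/\ln(e+\lambda/T))$ of $i$.

*Proof.* Take $\ell=1$. By Lemma 2, switching off a term $h_y$ with $4ru<|y-i|\le4r(u+1)$ changes the evolved operator by at most $2(\Gamma T)^u/u!$. There are $O(u^{D-1})$ such terms. Switching them off for all $u\ge u_0$ costs at most $\sum_{u\ge u_0}(CT/u)^u$.

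Choose $u_0=\lceil C'(T+\lambda/\ln(e+\lambda/T))\rceil$ with $C'$ large. Then $u_0/(CT)\ge\max\{2,\sqrt{e+\lambda/T}\}$, so the sum is at most $2e^{-C'\lambda/2}\le e^{-\lambda}$. $\square$

### 2. Proof of Lemma 1

If $n\le M_0$, take all Pauli strings. Assume from now on that $M=M_0$.

For $D=1$, take all strings in the interval given by Lemma 3 with $\lambda=\ln(2/\eta_*)$. This interval has length $O(M)$. Projection onto these strings is a normalized partial trace, and hence a contraction. Its error is therefore at most $2e^{-\lambda}=\eta_*$.

Let $D\ge2$. Call two blocks adjacent if their distance is at most $2r$. For every $\ell$, a block has at most $\Delta$ neighbors, counting itself. Let $b_0$ contain $i$. Möbius inversion over sets of blocks gives
$$A_{i,P}=\sum_{\mathcal C}A^{\mathcal C},\qquad A^{\mathcal C}=\sum_{\mathcal C'\subseteq\mathcal C}(-1)^{|\mathcal C\setminus\mathcal C'|}A_{\mathbf 1_{\mathcal C'}}(T).$$
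Call $\mathcal C$ a *cluster* if $\mathcal C\cup\{b_0\}$ is connected. Otherwise $A^{\mathcal C}=0$, because blocks outside the component of $b_0$ do not affect any summand. In a graph of bounded degree there are at most $C^m$ clusters of size $m$, and they can be listed in time $e^{O(m)}$. The operator $A^{\mathcal C}$ is supported on the neighborhood $\bar{\mathcal C}$ of $\mathcal C\cup\{b_0\}$, which has at most $\Delta(m+1)$ blocks.

Put $\gamma=2\ell^D(\Gamma T)^\ell/\ell!$. We will choose $\ell$ so that $\gamma<1$. From a cluster of size $m$, greedily select a set $J$ of at least $c_1m-1$ blocks satisfying Lemma 2 with $u=\ell$, where $c_1=(8r+1)^{-D}$. Write the differences in the $J$ variables as integrals of derivatives, and use the triangle inequality for the other variables. This gives
$$\|A^{\mathcal C}\|\le2^m\gamma^{c_1m-1}.$$

Let $\mathcal D_i$ consist of the strings supported in $\bar{\mathcal C}$ for some cluster of size at most $m_0$. Membership in $\mathcal D_i$ depends only on the set of blocks a string touches.

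Let $\mathsf E_b$ be the normalized partial trace on block $b$. The projection onto strings touching exactly a set $Y$ of blocks is $\prod_{b\in Y}(1-\mathsf E_b)\prod_{b\notin Y}\mathsf E_b$, which has norm at most $2^{|Y|}$. So for an operator $O$ on $k$ blocks, its component outside $\mathcal D_i$ has norm at most $3^k\|O\|$. The total truncation error is thus at most
$$\sum_{m>m_0}C^m\,3^{\Delta(m+1)}\,2^m\gamma^{c_1m-1}\le\gamma^{c_1m_0/2-1},$$
provided $\gamma\le\gamma_0$ for a small constant $\gamma_0$ independent of $\ell$. Hence $m_0=O(1+L/\ln(1/\gamma))$ suffices.

It remains to choose $\ell$.

- If $2\Gamma T\le\gamma_0$, take $\ell=1$. Then $\gamma=2\Gamma T$ and $\ln(1/\gamma)=\Omega(w)$.
- Otherwise $w=O(1)$. Take $\ell=\lceil C'(1+T)\rceil$, with $C'$ large enough that $\gamma\le e^{-\ell}\le\gamma_0$.

In both cases $\ell^D(m_0+1)=O(M)$. This bounds the weights, the radius and $\log|\mathcal D_i|$. $\square$

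## Appendix D: Learning from randomized measurements

**Lemma 4.** For $2\eta_*\le\eta\le1$, an $\eta$-estimate can be found with probability $1-\delta$ from $e^{O(M)}\eta^{-2}\log(n/\delta)$ product-state experiments.

*Proof.* Apply $U$ to a uniformly random product $|\psi\rangle$ of single-qubit stabilizer states. Measure each qubit in a random Pauli basis, obtaining $\bigotimes_i|\phi_i\rangle$. Given $\psi$, the mean of $3\langle\phi_i|P|\phi_i\rangle$ is $\langle\psi|A_{i,P}|\psi\rangle$. For Pauli strings $Q,Q'$, with $|Q|$ denoting weight,
$$\mathbb E\,\langle\psi|Q|\psi\rangle\langle\psi|Q'|\psi\rangle=3^{-|Q|}\delta_{QQ'}.$$
So $3^{|Q|+1}\langle\phi_i|P|\phi_i\rangle\langle\psi|Q|\psi\rangle$ is an unbiased estimator of $\overline{\rm Tr}(QA_{i,P})$, and it is bounded by $e^{O(M)}$.

By Hoeffding's inequality and a union bound, the stated number of samples gives all of the at most $3ns$ coefficients to accuracy $\eta/(2s)$. The operator error is at most $\eta/2+\eta_*\le\eta$. $\square$

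## Appendix E: Refinement with a one-qubit memory

**Lemma 5.** There is an absolute constant $c_0>0$ with the following property. Given an $\eta$-estimate with $4\eta_*\le\eta\le c_0/s$, one can find an $\eta/2$-estimate with probability $1-\delta'$ using $e^{O(M)}\eta^{-1}\log(n/\delta')$ forward queries.

*Proof.* Since $\Sigma_i$ has eigenvalues $\pm1$, it equals $e^{\frac{i\pi}2(\Sigma_i-I)}$. The inequality $\|e^{iX}-e^{iY}\|\le\|X-Y\|$ for Hermitian $X,Y$ then shows that every $\eta$-estimate satisfies
$$\|\tilde\Sigma_i-\Sigma_i\|\le\tfrac32\eta,\qquad\|G_i-\Sigma_i\|\le3\eta. \tag{5}$$
Fix $i$ and omit it from the notation. Because $\Sigma A_P\Sigma=P_a$, the residual
$$E_P=G^\dagger A_PG-P_a$$
has norm at most $6\eta$. Put $\beta=c_0/s^3$.

*Step 1: reduction to expectations of the residual.* For $Q\in\mathcal D_i$, conjugation by $G$ and Eq. (5) give
$$\overline{\rm Tr}(QA_P)=\overline{\rm Tr}(G^\dagger QG\,P_a)+\overline{\rm Tr}(\tilde\Sigma Q\tilde\Sigma\,E_P)+O(\eta^2). \tag{6}$$
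The first term involves only known operators. Let $f$ be the cubic polynomial that agrees with $e^{i\pi(x-1)/2}$ and its derivative at $x=\pm1$. The spectrum of $\tilde\Sigma$ is within $3\eta/2$ of $\pm1$, so $G=f(\tilde\Sigma)+O(\eta^2)$. Multiplying out $s^{O(1)}$ Pauli products therefore gives the first term to accuracy $O(\eta^2)$.

The operator $\tilde\Sigma Q\tilde\Sigma$ is a combination of $O(s^2)$ strings $Q'\otimes P'_a$, with coefficients $O(1)$. Each number $\overline{\rm Tr}((Q'\otimes P'_a)E_P)$ is a signed sum of at most four expectations
$${\rm Tr}[(\sigma\otimes\rho)E_P],\qquad \sigma\in\Big\{\frac I{2^n},\frac{I+Q'}{2^n}\Big\},\quad\rho\in\Big\{\frac I2,\frac{I+P'}2\Big\}. \tag{7}$$
The second choices are used only for $Q'\ne I$ and $P'\ne I$, respectively. All these states are mixtures of product stabilizer states.

There are $O(s^3)$ expectations (7) per site. Suppose each is known to accuracy $O(\beta\eta)$, with an absolute implied constant. Then Eq. (6) gives every coefficient to accuracy $O(s^2\beta\eta+\eta^2)\le\eta/(4s)$, for small $c_0$. Taking real parts produces an estimate with error at most $\eta/4+\eta_*\le\eta/2$.

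*Step 2: amplification.* Define a unital completely positive map on one-qubit operators by
$$\Phi_\sigma(O)={\rm Tr}_{\rm lattice}\big[(\sigma\otimes I)\,G^\dagger U^\dagger O_iUG\big].$$
The expectation (7) equals ${\rm Tr}[\rho(\Phi_\sigma(P)-P)]$. The bound on $E_P$ gives $\|\Phi_\sigma-{\rm id}\|_{\infty\to\infty}\le18\eta$. For $p=\lceil\beta/\eta\rceil$ we have $p\eta=O(1)$, so the binomial expansion yields
$$\frac{\Phi_\sigma^p(P)-P}{p}=\Phi_\sigma(P)-P+O((p-1)\eta^2)=\Phi_\sigma(P)-P+O(\beta\eta). \tag{8}$$

*Step 3: many sites at once.* Put $\xi=\beta\eta_*$, so that $L\le\ln(1/\xi)\le L+O(M)$. By Lemmas 1 and 3, a ball of radius $O(M)$ around $i$ supports both $\mathcal D_i$ and a $\xi$-approximation of each $A_{i,P}$. When $M=n$, take the whole lattice. Color the sites with $O(M^D)$ colors so that balls of the same color are disjoint.

Fix a color class and one triple $(\sigma_i,\rho_i,P)$ from (7) for each of its sites. A *round* consists of the following operations.

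1. Prepare a fresh lattice state that is a product over the balls, agrees with $\sigma_i$ on ball $i$, and is maximally mixed elsewhere.
2. Apply the gates $G_i$ of the class, and then $U$.
3. Apply the swaps $S_i$ of the class, and discard the lattice.

Let $\Psi$ be the Heisenberg map of a round on the memories. Pulling $P_{a_i}$ back through the swaps and $U$ gives $A_{i,P}$. Its local approximation commutes with every other $G_j$ and is unaffected by the state outside ball $i$. Replacing $A_{i,P}$ by that approximation in both maps shows that
$$\|\Psi(P_{a_i})-\Phi_{\sigma_i}(P)_{a_i}\|\le2\xi .$$
By linearity, the error is at most $6\xi$ for any one-qubit operator of norm 1. Both maps are contractions, so telescoping gives
$$\|\Psi^p(P_{a_i})-\Phi^p_{\sigma_i}(P)_{a_i}\|\le6p\xi .$$
Implementing each $G_i$ to error $\xi/n$ by Fact 1 adds at most $p\xi$.

Initialize each memory in $\rho_i$, run $p$ rounds, and measure its $P$. With $O(\beta^{-4}\log(ns/\delta'))$ repetitions per setting, all empirical means have accuracy $\beta^2$, except with total probability $\delta'$. Subtract ${\rm Tr}(\rho_iP)$ and divide by $p$. By Eq. (8), the result estimates (7) with error
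$$O(\beta\eta+\xi+\beta^2/p)=O(\beta\eta),$$
as Step 1 requires. The number of queries is $O(M^Ds^3\beta^{-4}p\log(ns/\delta'))$, which has the claimed form. $\square$

## Appendix F: Sewing and circuit compilation

*Proof of Theorem 1.* Run step 2 of Algorithm 1 with failure probability $\delta/2$. Since $\eta\ge c_0/s$, it costs $e^{O(M)}\log(n/\delta)$ queries.

At accuracy $\eta$ in step 3, apply Lemma 5 with $\delta'=\delta\eta_*/\eta$. The values of $\eta$ form a geometric sequence above $8\eta_*$. So the failure probabilities sum to at most $\delta/4$, and the costs sum to $e^{O(M)}\eta_*^{-1}\log(n/\delta)$. For the product-state version, use Lemma 4 alone with $\eta=8\eta_*$.

Either way, we obtain an $8\eta_*$-estimate. Equations (3) and (5) give
$$\Big\|S\prod_iG_i-U\otimes U^\dagger\Big\|\le24n\eta_* .$$
After the ancillas are discarded, the diamond error is at most $48n\eta_*<\epsilon/2$. Compiling each $G_i$ to error $\epsilon/(2n)$ by Fact 1 gives the stated accuracy and circuit size. Each query is accompanied by $ne^{O(M)}{\rm polylog}(n/(\epsilon\delta))$ gates and classical operations, which gives the running time. $\square$

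## Appendix G: The lower bound

### 1. From locks to queries

**Definition 1.** A *lock* with $q$ key qubits and angle $\theta$ is a family of unitaries
$$R_x=I+|x\rangle\langle x|\otimes(R-I),\qquad x\in\{0,1\}^q .$$
Here $R$ is a unitary on further qubits, whose eigenphases lie in $[-\theta,\theta]$ and include both endpoints.

**Lemma 6.** Let $\epsilon\le1/20$, and take $g$ disjoint copies of a lock with angle $\theta=20\epsilon/g$. Learning the unitaries $U_{x,u}=\bigotimes_{j=1}^gR_{x_j}^{u_j}$, with $u\in\{0,1\}^g$, to error $\epsilon$ with probability $2/3$ takes at least $g\,2^{q/2}/(100\epsilon)$ queries. Controlled and inverse queries are allowed.

*Proof.* Let $u,u'$ have Hamming distance $d$. Then $U_{x,u}^\dagger U_{x,u'}$ has eigenphases $\pm d\theta$, and $d\theta\le1$. An equal superposition of the corresponding eigenvectors shows that the diamond distance is at least $2\sin(d\theta)\ge d\theta$.

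Draw $x$ and $u$ uniformly, and reveal $x$ after the learner finishes. Let $\hat u$ minimize the distance between $U_{x,\hat u}$ and the output. On success, $\hat u$ differs from $u$ in at most $2\epsilon/\theta=g/10$ positions. So the expected fraction of wrong bits is at most $\frac13+\frac23\cdot\frac1{10}=\frac25$. Hence there are an index $j$ and a setting of all other keys and bits for which $\Pr[\hat u_j\ne u_j]\le2/5$.

Purify the learner. Let $\psi_{x_j}$ be its final state when $u_j=1$. Let $\psi$ be its final state when $u_j=0$, in which case the whole run is independent of $x_j$. The error bound implies that these states have average trace distance at least $1/5$. Thus $\mathbb E_{x_j}\|\psi_{x_j}-\psi\|\ge1/5$.

For any unit vector $\varphi$ independent of $x_j$, Cauchy–Schwarz gives
$$\mathbb E_{x_j}\|(R_{x_j}^{\pm1}-I)\varphi\|\le\theta\,\mathbb E_{x_j}\big\||x_j\rangle\langle x_j|\varphi\big\|\le\theta\,2^{-q/2}. \tag{9}$$
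The same holds for controlled queries. Replacing the $N$ queries one at a time, as in Ref. [12], gives $1/5\le N\theta2^{-q/2}$. $\square$

### 2. A lock on a rooted tree

Take a rooted tree with $q$ nodes. Each node $v$ carries a key qubit and a two-qubit *flag* with basis $|0\rangle,\dots,|3\rangle$. Square brackets denote projectors onto the stated conditions. Define
$$\begin{aligned}
f_v&=(|0\rangle\langle1|+|1\rangle\langle0|)_v\,[\text{parent flag}=1]\,[\text{all child flags}=0]\,[\text{key}_v=x_v],\\
f'_v&=(|2\rangle\langle1|+|1\rangle\langle2|)_v\,[\text{parent flag}=1]\,[\text{all child flags}=2].
\end{aligned}$$
The parent condition is omitted at the root. These operators are Hermitian, have norm at most 1, and preserve the key.

A *pulse* of duration $t$ is $\exp(-it\sum_vJ_vf_v)$, with $0\le J_v\le1$. A product $W_1$ of pulses *fills the tree with amplitude $\alpha$* if $|\langle\mathbf 1|W_1|\mathbf 0\rangle|=\alpha$ when the key equals $x$. Bold symbols denote constant flag configurations.

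**Lemma 7.** Suppose $k_0$ pulses fill the tree with amplitude $\alpha$, and let $0<\tau\le1/2$. For every $\theta\in[0,\tau^2\alpha^2/3]$ there is a lock with $q$ key qubits and angle $\theta$. It consists of $8k_0$ evolutions under the terms $f_v$ or $f'_v$, with the durations of the given pulses, and four single-node evolutions of duration $\tau$.

*Proof.* Let $W_2$ consist of the pulses of $W_1$ in reverse order, with $f'_v$ in place of $f_v$. Put $W=W_2W_1$. Let $\Pi_0$ and $\Pi_2$ project onto root flag 0 and 2, and let $\Pi'=W^\dagger\Pi_2W$. Define
$$R_x=e^{i\tau\Pi'}e^{i\tau\Pi_0}e^{-i\tau\Pi'}e^{-i\tau\Pi_0}.$$
This uses $W$ or $W^\dagger$ four times, together with four phases at the root. It is block diagonal in the key, and its block $R$ at key $x$ does not depend on $x$.

*Wrong key.* A matrix element of $W$ between two flag configurations can be nonzero only if some sequence of moves $f_v,f'_v$ connects them. Call $v$ *traversed* if its flag takes both values 0 and 2 along this sequence.

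A traversed node undergoes both an $f_v$ move and an $f'_v$ move. At the former, its key bit is $x_v$ and all its children have flag 0. At the latter, all its children have flag 2. So its key bit is correct, and all its children are traversed. By induction, the root can be traversed only if the entire key is $x$.

For any other key, then, $\Pi_2W\Pi_0=0$. Hence $\Pi'\Pi_0=0$, the two projectors commute, and $R_x$ is the identity on that block. This argument makes no assumption about the initial flags.

*Correct key.* Call a set of nodes an *ideal* if it is closed under taking parents. Consider the configurations with flag 1 on an ideal and flag 0 elsewhere. On their span, $f_v$ adds or removes $v$ when the result is an ideal, and otherwise gives zero. The operator $f'_v$ acts by the same real symmetric matrix on configurations with flag 1 on an ideal and flag 2 elsewhere.

The matrix of $W_2$ on the second span is therefore the transpose of the matrix of $W_1$ on the first. The two families of configurations share only $\mathbf 1$. Consequently,
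$$\|\Pi'\Pi_0\|\ge|\langle\mathbf 2|W|\mathbf 0\rangle|=|\langle\mathbf 2|W_2|\mathbf 1\rangle\langle\mathbf 1|W_1|\mathbf 0\rangle|=\alpha^2 .$$

*The angle.* On each block of Fact 2, the group commutator $R$ has determinant 1. Its eigenphases are therefore symmetric about zero. Moreover,
$$\|R-I\|=|e^{i\tau}-1|^2\,\|[\Pi',\Pi_0]\|.$$
Multiply all couplings $J_v$ by a common factor that increases from 0 to 1. Initially $R=I$ and $\Pi'\Pi_0=0$. At some later point $\|\Pi'\Pi_0\|=\alpha^2/2$, and there
$$\|R-I\|\ge0.9\,\tau^2\cdot\tfrac{\sqrt3}4\alpha^2\ge\tau^2\alpha^2/3 .$$
The largest eigenphase is $2\arcsin(\|R-I\|/2)$. It varies continuously, so it takes every value in $[0,\tau^2\alpha^2/3]$. $\square$

### 3. Trees that fill quickly

*Chains.* Let $v_1,\dots,v_m$ be a downward path. Suppose $v_1$ is the root or has a parent with flag 1, and that $v_1$ and its descendants have flag 0. Use the couplings $J_{v_j}=\sqrt{j(m+1-j)}/m\le1$ of Ref. [11]. On the $m+1$ initial segments of the path, the Hamiltonian is $2/m$ times the $x$-component of a spin $m/2$. A pulse of duration $t$ thus fills the chain with amplitude
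$$|\sin(t/m)|^m. \tag{10}$$
After scaling down the couplings, any duration $t\ge2m$ gives amplitude 1.

*Combs.* Make $\{1,\dots,m\}^D$ a tree rooted at $(1,\dots,1)$, where the parent of a node is obtained by decreasing its last coordinate that exceeds 1. For $d=1,\dots,D$, let pulse $d$ fill the chains in direction $d$. These chains evolve independently, because all neighboring flags off each chain are fixed during that pulse. So $D$ pulses of duration $2m$ fill the comb with amplitude 1.

To reach beyond the light cone, we use trees that can grow in many orders.

**Lemma 8.** Suppose a rooted tree with $k$ nodes satisfies $\sum_v\ln d_v=O(k)$. Form a *skeleton* by subdividing each edge into $\ell$ edges. For every $0<\tau\le1/2$, one pulse of duration at most $\tau\ell$ fills the skeleton with amplitude at least $\tau^{O(k\ell)}$.

*Proof.* The skeleton has $m=1+(k-1)\ell$ nodes. It splits into $k$ chains: the root alone, and a chain of $\ell$ nodes ending at each other original node. Set all couplings to 1. The Hamiltonian $H$ is then the adjacency matrix of the graph of ideals. An ideal permits at most one addition and one removal per chain, so $\|H\|\le2k$.

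At least $m$ moves are needed to fill the skeleton. Hence
$$\langle\mathbf 1|e^{-iz\ell H}|\mathbf 0\rangle=z^mF(z)$$
for an entire function $F$. By the maximum principle, $|F|\le e^{2k\ell}$ on the unit disk.

The sequences of exactly $m$ moves are the orderings counted in Fact 3. A node in the chain ending at $v$ has at most $\ell d_v$ descendants in the skeleton. So the factors $\ell^m$ and $m!$ cancel in the leading Taylor coefficient, leaving
$$|F(0)|\ge\prod_vd_v^{-\ell}\ge e^{-O(k\ell)}.$$
Fact 4 now provides $z\in[\tau/2,\tau]$ with $|F(z)|\ge e^{-O(k\ell)}$. The amplitude at duration $z\ell$ is at least $(\tau/2)^{k\ell}e^{-O(k\ell)}$. $\square$

Bouch [10] showed that such trees exist on the square lattice. We need a version that fills a cube.

**Lemma 9.** For $D\ge2$, the grid $\{0,\dots,2^h-1\}^D$, with $k=2^{hD}$ nodes, has a spanning tree rooted at 0 such that $\sum_v\log_2d_v\le D(D+1)k$.

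*Proof.* Use the 2-adic valuation of the coordinates, giving 0 the valuation $h$. The parent of $v\ne0$ is obtained by subtracting 1 from a coordinate of smallest valuation. Let $\mu(v)$ be the largest valuation among the coordinates of $v$. Since $D\ge2$, an unchanged coordinate attains $\mu(v)$. So $\mu$ does not decrease toward the root.

If $\mu(v)<h$, no descendant of $v$ has a coordinate divisible by $2^{\mu(v)+1}$. The descendants form a connected set, so $d_v\le2^{D(\mu(v)+1)}$. This bound also holds when $\mu(v)=h$. At most $Dk2^{-j}$ nodes have $\mu\ge j$, so $\sum_v\mu(v)\le Dk$. $\square$

Put $K=8D+12$, $t_0=T/K$, $\tau=\min\{t_0,1/2\}$ and $\ell=\max\{1,\lfloor t_0/2\rfloor\}$.

**Lemma 10.** For every integer $b\ge1$, there is a tree on $q\ge(b/4)^D$ distinct points of a cube of side $b$, with parent and child at distance 1. It is filled by at most $D+1$ pulses of duration at most $t_0$, with amplitude
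$$\alpha\ge\begin{cases}1,&b\le t_0/2,\\ (t_0/4b)^b,&b>t_0/2,\ D=1,\\ \tau^{O(b^D/\ell^{D-1})},&b>t_0/2,\ D\ge2.\end{cases}$$

*Proof.* In the first case use a comb. In the second use a chain of $b$ nodes and Eq. (10) with duration $t_0/2$.

In the third case $\ell\le b$. Choose the largest $h$ with $2^h\ell\le b$. Dilate the tree of Lemma 9 by $\ell$, and subdivide its edges to form a skeleton. If $\ell>1$, attach to each node $\ell v$ a comb on $\ell v+\{1,\dots,\ell-1\}^D$, with the comb's root as a child of $\ell v$. Every skeleton point has a coordinate divisible by $\ell$, so the combs avoid the skeleton. The number of nodes is at least $k(\ell/2)^D\ge(b/4)^D$.

First apply the pulse of Lemma 8, whose duration is at most $\tau\ell\le t_0$. The comb flags remain 0 during it. Then fill all combs in parallel with $D$ pulses. These pulses preserve the skeleton flags, and they succeed with amplitude 1 when the skeleton is full. Finally, $k\ell\le b^D/\ell^{D-1}$. $\square$

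### 4. Proof of Theorem 2

Let $b=\lfloor(\kappa M)^{1/D}\rfloor$, where $\kappa\le3^{-D}$ is a small constant chosen below.

If $b=0$, then $M<1/\kappa$. Apply Lemma 6 with $q=0$, $g=n$ and $R=e^{-i\theta Z}$. These unitaries are admissible because $\theta=20\epsilon/n\le T$. The bound $n/(100\epsilon)$ proves the theorem in this case.

Otherwise take the tree of Lemma 10, which has $q\ge\kappa M/8^D$ nodes. Place the three qubits of the node at $y$ on the sites $3y$, $3y+e_1$ and $3y+2e_1$, and assign its terms to the middle site. Each Hamiltonian in Lemma 7 then has the form (1) with $r=4$. Since $3b\le n^{1/D}$, the lattice holds
$$g=\big\lfloor n^{1/D}/(3b)\big\rfloor^D\ge n/(6b)^D$$
disjoint copies, which run in parallel. There are at most $8(D+1)+4=K$ evolutions. By scaling down the Hamiltonians and adding zero Hamiltonians, we may take exactly $K$, each of duration $t_0$.

To apply Lemmas 6 and 7, we must check that
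$$20\epsilon/g\le\tau^2\alpha^2/3. \tag{11}$$

*Case $L/w\le1+T$.* Here $1\le b\le(2\kappa)^{1/D}(1+T)$. Choose $\kappa$ so that $(2\kappa)^{1/D}\le1/(4K)$. This forces $T\ge1$ and $b\le t_0/2$. Thus $\alpha=1$ and $\tau=1/2$, and Eq. (11) holds for $\epsilon\le1/240$.

*Case $L/w>1+T$.* Here
$$1\le b^D\le2\kappa(1+T)^{D-1}L/w\le L^D .$$
We have $\ell=\Theta(1+T)$ and $\ln(1/\tau)=O(w)$. For $D=1$, the bound $b\le L$ also gives $\ln(4b/t_0)\le O(w)$. So in every dimension, Lemma 10 gives
$$\ln(1/\alpha)=O\big(wb^D/(1+T)^{D-1}\big)=O(\kappa L).$$
If $T\ge1$, then $\ln(1/\tau)=O(1)$. If $T<1$, the inequality $b^D\ge1$ gives $w\le2^D\kappa L$. Therefore $\ln(1/(\tau\alpha))\le C(1+\kappa L)$, with $C$ independent of $\kappa$. Equation (11) follows once
$$\ln60+D\ln(6L)+2C(1+\kappa L)\le L .$$
This holds for $\kappa\le1/(4C)$ and small $\epsilon_0$, since $L\ge\ln(1/\epsilon_0)$.

Finally, Lemma 6 and $b^D\le4^Dq$ give
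$$N\ge\frac n\epsilon\cdot\frac{2^{q/2}}{100\cdot24^D\,q}\ge c\,\frac n\epsilon\,e^{cM}.\qquad\square$$

### 5. Verification and general graphs

*Proof of Corollary 3.* Use the same locks with $u=(1,\dots,1)$ and uniformly random keys. By the first paragraph of the proof of Lemma 6, $U_{x,u}$ is at least $g\theta=20\epsilon$ from the identity. Summing Eq. (9) over the copies shows that one query moves a state of the identity run by at most $20\epsilon\,2^{-q/2}$ on average. The hybrid argument gives $N=\Omega(2^{q/2}/\epsilon)$. $\square$

*Proof of Proposition 1.* A complete binary tree with $k$ nodes has $\sum_v\ln d_v=O(k)$. By Lemma 8 with $\ell=1$ and $\tau=1/2$, one pulse fills it with amplitude $\alpha\ge e^{-O(k)}$. Choose $k=\Theta(\log n)$, with a constant small enough that $\alpha^2\ge n^{-1/2}$.

Extend the tree by $d$ further complete levels. By Eq. (10) with $m=1$, each new level is filled with amplitude 1 by one pulse of duration $\pi/2$. The resulting tree has $q=\Theta(2^d\log n)$ nodes. Each term acts on at most nine qubits and overlaps $O(1)$ others.

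Take $g=\lfloor n/(3q)\rfloor$ copies. For large $n$ we have $20\epsilon/g\le\alpha^2/12$. Lemma 7 then gives the required locks using $8d+12$ evolutions, and Lemma 6 gives $N\ge n^{\Omega(2^d)}$. $\square$
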